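\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\oavi}{\textnormal{\texttt{OAVI}}}
\newcommand{\gvi}{\textnormal{\texttt{GVI}}}
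\newcommand{\chart}{\textnormal{\texttt{CHART}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rms}{rms}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Fitting Algebraic Varieties to Noisy Data in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Approximate vanishing ideal} algorithms describe a set of $m$ points $X\subseteq\R^n$ by polynomials that are small on $X$. They are motivated by the assumption that $X$ lies near a low-dimensional variety, but they do not find such a variety. In this paper, we give a randomized bicriteria approximation scheme for this geometric problem. Fix a dimension $k$ and an accuracy $\delta>0$. If $X$ lies within Euclidean distance $\eps$ of a $k$-dimensional variety of degree $d$, we construct a variety of dimension at most $k$ and degree $\mathrm{poly}(d)\log m$ whose real points pass within distance $(1+\delta)\eps$ of all of $X$. The running time in the real number model is $\mathrm{poly}(d)\,mn\log m$, independently of $\eps$. The guarantee extends to any fraction of outliers, to the least-squares objective, and to out-sample data. It requires no assumption on smoothness, conditioning, sampling density, or the noise. The main tool is exact interpolation of a randomly projected and perturbed subsample, followed by differentiation with respect to the projection.
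\end{abstract}

\section{Introduction}\label{sec:introduction}

Principal component analysis finds the affine subspace of a given dimension that is closest to a data set. A natural nonlinear counterpart replaces the subspace by the solution set of polynomial equations. Vanishing ideal methods \citep{heldt2009,livni2013} pursue this idea. They start from the \emph{vanishing ideal} of the data set $X=\{\xx_1,\ldots,\xx_m\}\subseteq\R^n$,
\[
\mathcal{I}_X=\{g\in\R[t_1,\ldots,t_n]\mid g(\xx_1)=\ldots=g(\xx_m)=0\},
\]
and allow for noise by asking only that $\frac1m\sum_i g(\xx_i)^2\le\psi$ for suitably normalized $g$. \citet{wirth2023} proved that the \emph{oracle approximate vanishing ideal algorithm} (\oavi{}) of \citet{wirth2022} constructs such polynomials in time linear in $m$ and polynomial in $n$, with an exponent that grows like $\log(1/\psi)$.

However, polynomials that are small on the data need not have a common root near the data. The generators constructed by \oavi{} always have finitely many common roots, possibly none, even if $X$ is sampled from a curve, see Remark~\ref{rem:oavi}. This leaves open the question that motivates these methods:
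\begin{center}
\emph{If the data is close to a low-dimensional variety of low degree, can such a variety be found efficiently?}
\end{center}
The problem is nonconvex, and generic methods take time exponential in the number of unknown coefficients. We are not aware of an earlier algorithm with a worst-case multiplicative guarantee whose running time is polynomial in the degree, even for plane curves.

\subsection{Contributions}

We answer the question affirmatively for varieties of any fixed dimension $k$, allowing the output to have larger degree. Below, $k$ and $\delta>0$ are fixed, and we compare against varieties of dimension at most $k$ and degree at most $d$.

\noindent\textbf{An approximation scheme for geometric fitting.}
For any $X$ and $\eps>0$, we construct in time $\mathrm{poly}(d)\,mn\log m$ a variety $W$ of dimension at most $k$ and degree $\mathrm{poly}(d)\log m$ such that, for every competing variety $V$,
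\[
|\{\xx\in X\mid \dist(\xx,W)>(1+\delta)\eps\}|\le(1+\delta)\,|\{\xx\in X\mid\dist(\xx,V)>\eps\}|,
\]
see Theorem~\ref{thm:main}. The outliers may form the majority of the data. The result implies a corresponding guarantee for least squares (Corollary~\ref{cor:ls}).

\noindent\textbf{Learning guarantees independent of $n$ and $\eps$.}
For an arbitrary distribution, $\mathrm{poly}(d/\alpha)$ samples suffice to obtain the analogous guarantee on out-sample data, up to probability mass $\alpha$ (Theorem~\ref{thm:learning}).

\noindent\textbf{Generators with the correct roots.}
We compute $n+1$ polynomials whose set of common roots is exactly $W$ (Corollary~\ref{cor:generators}).

\noindent\textbf{Nearly optimal degree for hypersurfaces.}
For hypersurfaces in fixed ambient dimension, we observe that polynomial partitioning yields degree $O(d\log m)$ with no loss in distance (Proposition~\ref{prop:hyper}).

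\subsection{Related work}

Generators of $\mathcal I_X$ can be computed with the algorithm of \citet{moller1982}. Its noise-tolerant successors \citep{heldt2009,livni2013,wirth2022,wirth2023} control the values of polynomials rather than the distances to their roots. \citet{taubin1991} minimized a first-order surrogate of the distance, and \citet{fassino2013} and \citet{kera2018} looked for polynomials that vanish, or nearly vanish, on perturbed points. These methods have no approximation ratio against the best variety. \citet{gafvert2020} studied the algebraic complexity of the exact fitting problem. \citet{gonzalez2025} estimated algebraic sets at nearly parametric rates around regular points, under Gaussian noise of known covariance.

Closest to our setting are the tests for the manifold hypothesis of \citet{fefferman2016}, for the variety hypothesis of \citet{lerario2025}, and for well-conditioned complete intersections of \citet{tamai2026}. The last of these searches a net in the space of coefficients. These works keep the output close to the original hypothesis class, and the latter two bound the degrees of the equations rather than the degree of the variety. Our results do not subsume theirs: we enlarge the class by more and obtain polynomial running time. Some enlargement is necessary. For $k=0$, our problem is Euclidean $d$-center, which is NP-hard to approximate within a factor of $1.8$ with $d$ centers \citep{feder1988}. Fitting graphs of univariate polynomials under noise and outliers was studied by \citet{arora2003} and \citet{kane2017}.

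Our proof borrows several ideas. Fitting random subsamples goes back to \citet{fischler1981}, and interpolating through the outliers at a higher degree is the idea behind the list decoder of \citet{sudan1997}. Recovering coordinates by differentiating an eliminant with respect to the projection is due to Kronecker, see \citet{giusti2001}. We make this step robust with an anticoncentration inequality of \citet{kane2011}. Sample means were used as candidate centers by \citet{inaba1994}.

\section{Preliminaries}\label{sec:preliminaries}

Let $0\le k<n$ and $d\ge1$ be integers and put $\kappa=k+1$. Vectors are bold and $\|\cdot\|$ is the Euclidean norm. Running times refer to the real number model: arithmetic operations, comparisons, and uniform or Gaussian random draws have unit cost, and the real roots of a univariate polynomial are found at a cost polynomial in its degree.

\begin{definition}[Variety]
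A \emph{variety} $V\subseteq\CC^n$ is the set of common roots of a family of real polynomials. Its \emph{degree} is the sum of the degrees of its irreducible components. We write $\cV_{k,d}$ for the varieties of dimension at most $k$ and degree at most $d$.
\end{definition}

Varieties may be singular and reducible. For example, $\cV_{k,d}$ contains every union of $d$ real affine subspaces of dimension $k$. Distances are always measured to \emph{real} points: for $\xx\in\R^n$ and $V\subseteq\CC^n$, let
\[
\dist(\xx,V)=\inf\{\|\xx-\vv\|\mid\vv\in V\cap\R^n\},\qquad V^\eps=\{\xx\in\R^n\mid\dist(\xx,V)\le\eps\},
\]
where $\inf\emptyset=\infty$.

\begin{problem}[Setting]\label{problem}
Given $X=\{\xx_1,\ldots,\xx_m\}\subseteq\R^n$, $k$, $d$, $\eps>0$, and $\delta\in\left]0,1\right[$, construct a variety $W$ of dimension at most $k$ and small degree, and a set $X'\subseteq X$ of rejected points, such that $X\setminus X'\subseteq W^{(1+\delta)\eps}$ and
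\begin{equation}\label{eq:fit}\tag{FIT}
|X'\cap V^\eps|\le\delta\,|X\setminus V^\eps|\qquad\text{for all }V\in\cV_{k,d}.
\end{equation}
\end{problem}

Condition \eqref{eq:fit} implies $|X'|\le(1+\delta)|X\setminus V^\eps|$. In particular, no point is rejected if $X\subseteq V^\eps$ for some $V\in\cV_{k,d}$.

\begin{remark}[\oavi{} does not address Problem~\ref{problem}]\label{rem:oavi}
\oavi{} terminates with a finite set $\cO$ of non-leading terms. For each variable, the smallest power outside of $\cO$ is the leading term of a generator. Hence, the generators have finitely many common roots, whatever the dimension of the data.
\end{remark}

Our main result uses only one property of the competing varieties.

\begin{theorem}[Hilbert function bound {\citep{chardin1989}}]\label{thm:chardin}
Let $V\in\cV_{k,d}$. The restrictions to $V$ of the polynomials of degree at most $j$ form a vector space of dimension at most $d\binom{j+k}{k}$.
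\end{theorem}

This is Chardin's bound for the projective closure of an irreducible variety, summed over the components of $V$. We also use two classical facts. By the \emph{Markov brothers' inequality}, a polynomial $Q$ of degree at most $j$ satisfies $\max_I|Q'|\le(2j^2/|I|)\max_I|Q|$ on every compact interval $I$. A binomial random variable with mean $\lambda$ is at least $\lfloor\lambda\rfloor$ with probability at least $1/2$.

The varieties that we construct are finite unions of the following pieces.

\begin{definition}[Chart]\label{def:chart}
Let $h\neq0$, $q$, and $\pp=(p_1,\ldots,p_n)$ be real polynomials in $\kappa$ variables with $\deg h\le 2D$ and $\deg q,\deg p_i\le D$. The corresponding \emph{chart of order $D$} is the Zariski closure of
\[
\{\pp(\uu)/q(\uu)\mid\uu\in\CC^\kappa,\ h(\uu)=0,\ q(\uu)\ne0\}.
\]
\end{definition}

A chart of order $D$ has dimension at most $k$ and degree at most $2D^\kappa$, see Lemma~\ref{lem:degree}. Its translate by $\cc\in\R^n$ is again a chart of order $D$, with $\pp+q\cc$ in place of $\pp$.

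\section{Geometric vanishing ideal algorithm (\gvi{})}\label{sec:gvi}

The \emph{geometric vanishing ideal algorithm} (\gvi{}), Algorithm~\ref{alg:gvi}, takes samples from a distribution on $\R^n$. To solve Problem~\ref{problem}, we will run it on uniform distributions over subsets of $X$.

\subsection{Parameters}

Let $\eps>0$ and $\alpha,\delta\in\left]0,1\right[$. We set
\begin{gather*}
D=\lceil2\kappa d/\alpha\rceil,\qquad N=\binom{D+\kappa}{\kappa},\\
B=2^9N^{10},\qquad \sigma=B\eps,\qquad L=2N^2\sigma,\qquad K=2N^2B^2,\qquad \gamma=2^{-15}N^{-16},\\
T_1=\Big\lceil\frac{16}{\alpha\gamma}\Big\rceil,\qquad t=\Big\lceil\frac2\delta\Big\rceil,\qquad
M=(2dD^\kappa T_1)^2\big(35\kappa(6K/\delta)^2\big)^{4\kappa},\qquad T_2=\big\lceil8(t+2)(M/\alpha)^{t+1}\big\rceil.
\end{gather*}
Then, $BL=K\eps$ and $\max\{D,\kappa\}\le N\le(11d/\alpha)^\kappa$. The choice of $D$ ensures that
\begin{equation}\label{eq:count}
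1\le d\binom{D+k}{k}=\frac{d\kappa N}{D+\kappa}<\frac{\alpha N}{2}\le\lfloor\alpha N\rfloor.
\end{equation}
For $\uu\in\R^\kappa$, let $\cO(\uu)\in\R^N$ list the values at $\uu$ of all terms of degree at most $D$. Define the \emph{Vandermonde determinant}
\[
\Delta(\uu_1,\ldots,\uu_N)=\det\big(\cO(\uu_1),\ldots,\cO(\uu_N)\big).
\]
It is a nonzero homogeneous polynomial whose degree lies between $1$ and $N^2$. Up to sign, it is invariant under permutations of the $N$ points and under simultaneous permutations of their $\kappa$ coordinates. We write $\Delta_{i,a}$ for its partial derivative with respect to the $a$th coordinate of $\uu_i$. We split points of $\R^\kappa$ as $\uu=(\yy,z)\in\R^k\times\R$.

\begin{algorithm}[t]
\Input{Points $\xx_1,\ldots,\xx_{N-1}\in\R^n$.}
\Output{A chart and a map $\Phi$ that assigns to each $\xx\in\R^n$ a finite set of real points of the chart.}
Draw independently $A\in\R^{\kappa\times n}$ with standard Gaussian entries, $\bz_1,\ldots,\bz_N$ uniform in $[-1,1]^\kappa$, $s$ uniform in $[0,\sigma]$, and $\tau$ uniform in $[-3N^2L,3N^2L]$.\;
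$\uu_i\gets A\xx_i+s\bz_i$ for $i=1,\ldots,N-1$\;
$g(\uu)\gets\Delta(\uu_1,\ldots,\uu_{N-1},\uu)$\;
$q(\uu)\gets\Delta_{N,\kappa}(\uu_1,\ldots,\uu_{N-1},\uu)$\;
$\pp(\uu)\gets-\sum_{i<N}\Delta_{i,\kappa}(\uu_1,\ldots,\uu_{N-1},\uu)\,\xx_i$\;
$h(\yy,z)\gets g(\yy,z-\tau)^2-L^2q(\yy,z-\tau)^2$\;
Return the chart of $(h,q,\pp)$ and the map $\Phi(\xx)=\{\pp(\yy,z)/q(\yy,z)\mid z\in\R,\ h(\yy,z)=0,\ q(\yy,z)\ne0\}$, where $\yy$ consists of the first $k$ coordinates of $A\xx+s\bz_N$.\;
\caption{Perturbed interpolation (\chart{})}\label{alg:chart}
\end{algorithm}

\begin{algorithm}[t]
\Input{Sample access to a distribution $\mu$ on $\R^n$ and parameters $k,d,\eps,\alpha,\delta$.}
\Output{A variety $W$ and a map $\Phi$ that assigns to each $\xx\in\R^n$ a finite subset of $W\cap\R^n$.}
$W_1\gets\emptyset$, $\Phi_1(\cdot)\gets\emptyset$, $C\gets\emptyset$\;
\For{$j=1,\ldots,T_1$}{
Draw $\lceil N/\alpha\rceil$ samples and keep those in $U=\{\xx\mid\dist(\xx,\Phi_1(\xx))>K\eps\}$.\;
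\If{at least $N-1$ samples are kept}{
$(W',\Phi')\gets\chart{}$ applied to the first $N-1$ of them\;
$W_1\gets W_1\cup W'$, $\Phi_1(\cdot)\gets\Phi_1(\cdot)\cup\Phi'(\cdot)$\;}}
Let $\rr(\xx)=\xx-\ww(\xx)$, where $\ww(\xx)$ is a point of $\Phi_1(\xx)$ nearest to $\xx$. Let $\rr(\xx)=\mathbf 0$ if $\Phi_1(\xx)=\emptyset$.\;
\For{$j=1,\ldots,T_2$}{
Draw $t$ samples and add the mean of their residuals $\rr(\cdot)$ to $C$.\;}
Return $W=W_1+C$ and $\Phi(\cdot)=\Phi_1(\cdot)+C$.\;
\caption{Geometric vanishing ideal algorithm (\gvi{})}\label{alg:gvi}
\end{algorithm}

\subsection{Algorithm overview}\label{sec:overview}

The subroutine \chart{}, Algorithm~\ref{alg:chart}, projects $N-1$ samples to $\R^{k+1}$, perturbs them at a random scale, and computes the polynomial $g$ that vanishes exactly on the resulting points. Note that $q=\partial g/\partial z$. The rational map $\pp/q$ serves as an approximate inverse of the projection. The equation $h=0$ reduces the dimension from $k+1$ to $k$. We use $h$ instead of $g$ because we need real roots.

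The coefficient of $z^D$ in $g$ is a nonzero polynomial in $\uu_1,\ldots,\uu_{N-1}$, so it is nonzero almost surely. Thus, for every $\yy$, the polynomials $g(\yy,\cdot)$ and $h(\yy,\cdot)$ have degrees $D$ and $2D$, and $|\Phi(\xx)|\le2D$. The coefficients of $g$ and of each $\Delta_{i,\kappa}(\uu_1,\ldots,\uu_{N-1},\cdot)$ are obtained by cofactor expansion. Running \chart{} and evaluating its map $\Phi$ therefore take time $nN^{O(1)}$.

\gvi{} has two phases. The first collects charts until most points near any competing variety are within the coarse distance $K\eps$ of a chart. The residuals of these points lie near a bounded set of dimension at most $2k$. The second phase exploits this to reduce the distance to $(1+\delta)\eps$ with few translations.

\section{\gvi{} at scale}\label{sec:scale}

We abbreviate
\[
\Gamma(\alpha)=\Big(\frac{2\kappa d}{\alpha\delta}\Big)^{c_0\kappa^2/\delta},\qquad\Gamma=\Gamma(\delta),
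\]
where $c_0$ is an absolute constant that may increase from one statement to the next. For fixed $k$ and $\delta$, $\Gamma$ is polynomial in $d$. It does not depend on $m$, $n$, or $\eps$. Our main result is the following.

\begin{theorem}[Approximation scheme]\label{thm:main}
Let $X=\{\xx_1,\ldots,\xx_m\}\subseteq\R^n$, $\eps>0$, and $\delta,\beta\in\left]0,1\right[$. There is a randomized algorithm that runs in time $\Gamma mn\ln(2m/\beta)$ and outputs a set $X'\subseteq X$ and a union of charts $W$ with
\[
\dim W\le k,\qquad\deg W\le\Gamma\ln(2m/\beta),\qquad X\setminus X'\subseteq W^{(1+\delta)\eps}.
\]
With probability at least $1-\beta$, \eqref{eq:fit} holds.
\end{theorem}

We analyze a single chart in Section~\ref{sec:one}, analyze \gvi{} in Section~\ref{sec:learning}, and prove the theorem in Section~\ref{sec:finite}.

\subsection{One chart captures a polynomial fraction of the data}\label{sec:one}

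The next lemma is the core of the paper. Its proof shows that $\Delta$ is sensitive to moving one projected point but insensitive to changing the projection. By the chain rule, these two facts are compatible only if that point's preimage is close to a specific linear combination of the other samples.

\begin{lemma}[Perturbed interpolation]\label{lem:chart}
Let $\nu$ be a distribution on $\R^n$ with $\nu(V^\eps)\ge\alpha$ for some $V\in\cV_{k,d}$. Let $\xx_1,\ldots,\xx_N$ be independent samples from $\nu$ and let $\Phi$ be the map returned by $\chart{}(\xx_1,\ldots,\xx_{N-1})$. Then,
\[
\Prob\big[\dist(\xx_N,\Phi(\xx_N))\le K\eps\big]\ge\gamma.
\]
\end{lemma}

\begin{proof}
Put $\uu_N=A\xx_N+s\bz_N$. Let $\vv_i$ be a real point of $V$ nearest to $\xx_i$ if $\xx_i\in V^\eps$, and let $\vv_i=\xx_i$ otherwise. Then, $\|\xx_i-\vv_i\|\le\eps$ for all $i$. Define $\tilde\uu_i=A\vv_i+s\bz_i$ and
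\[
\Omega=\Big\{\omega\in(\R^\kappa)^N \;\Big|\; |\Delta(\omega)|\le L\max_{i,a}|\Delta_{i,a}(\omega)|\Big\}.
\]

\emph{Step 1: Without noise, $\Delta$ is sensitive to the points.}
With probability at least $1/2$, at least $\lfloor\alpha N\rfloor$ of the $\vv_i$ lie on $V$. Fix such a sample, as well as $A$ and $\bz_1,\ldots,\bz_N$, and consider the univariate polynomial
\[
P(s)=\Delta(A\vv_1+s\bz_1,\ldots,A\vv_N+s\bz_N).
\]
The entries of $\cO(A\vv)$ are polynomials in $\vv$ of degree at most $D$. By Theorem~\ref{thm:chardin} and \eqref{eq:count}, the vectors $\cO(A\vv_i)$ with $\vv_i\in V$ are linearly dependent. Hence, $P(0)=0$. The leading coefficient of $P$ is $\Delta(\bz_1,\ldots,\bz_N)$, so $P$ is almost surely nonconstant.

Let $\eta=\max_{[0,\sigma]}|P'|>0$. On $[0,\sigma]$, we have $|P|\le\sigma\eta$ and, by the Markov brothers' inequality, $|P''|\le2N^4\eta/\sigma$. Thus, $|P'|\ge\eta/2$ on a subinterval of length at least $\sigma/(4N^4)$. On this subinterval,
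\[
|P|\le2\sigma|P'|\le2\sigma N\kappa\max_{i,a}|\Delta_{i,a}|\le L\max_{i,a}|\Delta_{i,a}|,
\]
where the derivatives are evaluated at $(\tilde\uu_1,\ldots,\tilde\uu_N)$. Since $s$ is uniform in $[0,\sigma]$,
\[
\Prob[(\tilde\uu_1,\ldots,\tilde\uu_N)\in\Omega]\ge\frac{1}{8N^4}.
\]

\emph{Step 2: The perturbation hides the noise.}
Given the sample, $A$, and $s$, the tuples $(\uu_i)_i$ and $(\tilde\uu_i)_i$ are uniform in two axis-parallel cubes of side length $2s$. The total variation distance between their laws is at most $\sum_i\|A(\xx_i-\vv_i)\|_1/(2s)$. The expectation of this bound over $A$ is at most $N^2\eps/(2s)$. If $s\ge\sigma/(32N^4)$, this is at most $16N^6/B=1/(32N^4)$. Smaller values of $s$ have probability $1/(32N^4)$. Therefore,
\[
\Prob[(\uu_1,\ldots,\uu_N)\in\Omega]\ge\frac1{16N^4}.
\]
From now on, $\Delta$ and its derivatives are evaluated at $(\uu_1,\ldots,\uu_N)$. The law of this tuple is invariant under permutations of the points and of the coordinates. Hence, the $N\kappa\le N^2$ events $|\Delta|\le L|\Delta_{i,a}|$ are equally likely, and
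\begin{equation}\label{eq:sensitive}
\Prob\big[\,|g(\uu_N)|\le L|q(\uu_N)|\,\big]=\Prob\big[\,|\Delta|\le L|\Delta_{N,\kappa}|\,\big]\ge\frac1{16N^6}.
\end{equation}

\emph{Step 3: $\Delta$ is insensitive to the projection.}
Fix everything except the last row $\ba$ of $A$. Then, $\Delta$ is a polynomial $Q(\ba)$ of degree at most $N^2$. The last coordinate of $\uu_i$ is $\langle\ba,\xx_i\rangle$ plus a constant, so
\[
\nabla Q(\ba)=\sum_{i=1}^N\Delta_{i,\kappa}\,\xx_i=q(\uu_N)\,\xx_N-\pp(\uu_N).
\]
By Lemma~\ref{lem:kane}, $\|\nabla Q(\ba)\|\le B|Q(\ba)|=B|g(\uu_N)|$, except with probability $16N^4/B=1/(32N^6)$. Moreover, $g(\uu_N)\ne0$ almost surely. Combining this with \eqref{eq:sensitive} and $BL=K\eps$, we see that with probability at least $1/(32N^6)$, the point $\uu=\uu_N$ satisfies
\begin{equation}\label{eq:good}
q(\uu)\ne0,\qquad|g(\uu)|\le L|q(\uu)|,\qquad\Big\|\xx_N-\frac{\pp(\uu)}{q(\uu)}\Big\|\le K\eps.
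\end{equation}

\emph{Step 4: A real root of $h$ satisfies \eqref{eq:good}.}
Fix everything except $\tau$ and the last coordinate of $\bz_N$. This determines $g$, $q$, $\pp$, and the first $k$ coordinates $\yy$ of $\uu_N$. The last coordinate of $\uu_N$ is uniform in an interval $I$ of length $2s$. Let $G$ be the set of $z\in I$ for which $(\yy,z)$ satisfies \eqref{eq:good}, and let $|G|$ be its Lebesgue measure. With $s_0=\sigma/(64N^6)$, Step~3 gives
\[
\frac1{32N^6}\le\E\Big[\frac{|G|}{2s}\Big]\le\Prob[s<s_0]+\frac{\E|G|}{2s_0},\qquad\text{so}\qquad\E|G|\ge\frac{\sigma}{2^{11}N^{12}}.
\]

Suppose that $G$ contains a point $z_1$, and let $h_0(z)=g(\yy,z)^2-L^2q(\yy,z)^2$. Then, $h_0(z_1)\le0$. Let $\lambda_1,\ldots,\lambda_D\in\CC$ be the roots of $g(\yy,\cdot)$. Since
\[
\frac{q(\yy,z)}{g(\yy,z)}=\sum_{j=1}^D\frac1{z-\lambda_j},
\]
we have $h_0(z)>0$ for all real $z$ at distance greater than $DL$ from every $\lambda_j$. The remaining real $z$ form a set of measure at most $2D^2L$. Hence, $h_0$ is positive somewhere within distance $2D^2L$ of $z_1$, and so it has a real root $z_0$ with $|z_0-z_1|\le2D^2L$.

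Every $z\in G$ satisfies $|z-z_0|\le2D^2L+2\sigma\le3N^2L$. Neither $G$ nor $z_0$ depends on $\tau$, so $z_0+\tau\in G$ with probability $|G|/(6N^2L)$. In this event, $h(\yy,z_0+\tau)=h_0(z_0)=0$, and \eqref{eq:good} shows that $\Phi(\xx_N)$ contains a point within distance $K\eps$ of $\xx_N$. The probability in the lemma is therefore at least
\[
\frac{\E|G|}{12N^4\sigma}\ge\frac{1}{12\cdot2^{11}N^{16}}\ge\gamma.\qedhere
\]
\end{proof}

\subsection{Learning guarantee independent of $n$ and $\eps$}\label{sec:learning}

\begin{theorem}[Learning guarantee]\label{thm:learning}
Let $\mu$ be a distribution on $\R^n$, $\eps>0$, and $\alpha,\delta\in\left]0,1\right[$. Then, \gvi{} uses at most $\Gamma(\alpha)$ samples and time $n\Gamma(\alpha)$. Its output $W$ is a union of at most $\Gamma(\alpha)$ charts of order $D$ and has degree at most $\Gamma(\alpha)$, and $\Phi$ can be evaluated in time $n\Gamma(\alpha)$. With probability at least $3/4$,
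\[
\mu\big(\{\xx\in V^\eps\mid\dist(\xx,\Phi(\xx))>(1+\delta)\eps\}\big)\le2\alpha\qquad\text{for all }V\in\cV_{k,d}.
\]
\end{theorem}

Since $\Phi(\xx)\subseteq W\cap\R^n$, the last inequality implies $\mu(V^\eps\setminus W^{(1+\delta)\eps})\le2\alpha$.

\begin{proof}
The variety $W$ consists of at most $T_1T_2$ charts. From $N\le(11d/\alpha)^\kappa$, we obtain $M=(2\kappa d/(\alpha\delta))^{O(\kappa^2)}$ and $T_2=(2\kappa d/(\alpha\delta))^{O(\kappa^2/\delta)}$. The bounds on samples, time, and degree now follow from Section~\ref{sec:overview} and Lemma~\ref{lem:degree}.

In both phases, we call certain rounds \emph{active} and use the following observation. Suppose that a nonincreasing quantity in $[0,1]$ drops by at least $\eta$ in conditional expectation during each active round. Then, the expected number of active rounds is at most $1/\eta$. Among $8/\eta$ or more rounds, some round is thus inactive with probability at least $7/8$.

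\emph{First phase.}
Call a round active if, at its start, $\mu(U\cap V^\eps)>\alpha$ for some $V\in\cV_{k,d}$.\footnote{This event is measurable: since $L^1(\mu)$ is separable, it suffices to consider countably many $V$.} In an active round, $\mu(U)>\alpha$, and $\nu=\mu(\cdot\mid U)$ satisfies $\nu(V^\eps)>\alpha$. With probability at least $1/2$, at least $N-1$ samples are kept. Given this, the first $N-1$ of them are independent with law $\nu$. By Lemma~\ref{lem:chart}, $\mu(U)$ drops by at least $\alpha\gamma/2$ in expectation. As $U$ only shrinks, with probability at least $7/8$ the final set $U$ satisfies
\begin{equation}\label{eq:phase1}
\mu(U\cap V^\eps)\le\alpha\qquad\text{for all }V\in\cV_{k,d}.
\end{equation}

\emph{Second phase.}
Condition on the first phase and let
\[
Y=\{\xx\in\R^n\setminus U\mid\|\rr(\xx)-\cc\|>(1+\delta)\eps\text{ for all }\cc\in C\}.
\]
Call a round active if, at its start, $\mu(Y\cap V^\eps)>\alpha$ for some $V\in\cV_{k,d}$. Fix an active round and such a $V$. For $\xx\in Y\cap V^\eps$, choose a real point $\vv\in V$ with $\|\xx-\vv\|\le\eps$. The vector $\vv-\ww(\xx)$ has norm at most $2K\eps$ and lies within distance $\eps$ of $\rr(\xx)$.

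The variety $W_1$ has dimension at most $k$ and degree at most $2D^\kappa T_1$. By Lemma~\ref{lem:cover} with $\lambda=6K/\delta$, the vectors $\vv-\ww(\xx)$ are covered by at most $M$ balls of radius $\delta\eps/3$. The concentric balls of radius $\rho=(1+\delta/3)\eps$ cover the residuals of $Y\cap V^\eps$. Hence, there is a set $S\subseteq Y$ with $\mu(S)\ge\alpha/M$ whose residuals lie in one ball of radius $\rho$.

With probability at least $(\alpha/M)^t$, all $t$ samples of the round lie in $S$. Condition on this, let $\cc$ be the mean of their residuals, and let $\xx$ be an independent sample from $\mu(\cdot\mid S)$. Then,
\[
\E\|\rr(\xx)-\cc\|^2=\Big(1+\frac1t\Big)\E\|\rr(\xx)-\E\,\rr(\xx)\|^2\le\Big(1+\frac1t\Big)\rho^2.
\]
By Markov's inequality, with probability at least $1/(t+2)$,
\[
\|\rr(\xx)-\cc\|\le\sqrt{1+2/t}\;\rho\le(1+\delta/2)(1+\delta/3)\eps\le(1+\delta)\eps.
\]
Thus, $\mu(Y)$ drops by at least $(\alpha/M)^{t+1}/(t+2)$ in expectation. With probability at least $7/8$, the final set $Y$ satisfies
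\begin{equation}\label{eq:phase2}
\mu(Y\cap V^\eps)\le\alpha\qquad\text{for all }V\in\cV_{k,d}.
\end{equation}

Finally, every $\xx\notin U\cup Y$ is within distance $(1+\delta)\eps$ of some point $\ww(\xx)+\cc\in\Phi(\xx)$. The claim follows from \eqref{eq:phase1} and \eqref{eq:phase2}.
\end{proof}

\subsection{Nearly linear time in $m$}\label{sec:finite}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with $X'=X$ and $W=\emptyset$ and perform $\lceil6\delta^{-1}\ln(2m/\beta)\rceil$ rounds, stopping early if $X'=\emptyset$. In each round, run \gvi{} with $\alpha=\delta/8$ on the uniform distribution over $X'$. Add the resulting variety to $W$ and delete from $X'$ all $\xx$ with $\dist(\xx,\Phi(\xx))\le(1+\delta)\eps$. All claims except \eqref{eq:fit} are immediate from Theorem~\ref{thm:learning}.

Once \eqref{eq:fit} holds, it continues to hold, because $X'$ only shrinks. Suppose that it fails at the start of a round. Then, some $V\in\cV_{k,d}$ satisfies $|X'\cap V^\eps|>\delta|X'\setminus V^\eps|$, and hence $|X'\cap V^\eps|>\delta|X'|/2$. With probability at least $3/4$, the round deletes all but $\delta|X'|/4$ of these points, and so it deletes at least $\delta|X'|/4$ points.

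Let $Z=|X'|$ if \eqref{eq:fit} fails and $Z=0$ otherwise. Each round multiplies $\E Z$ by at most $1-3\delta/16$, so $\E Z\le\beta$ at the end. Since $Z\ge1$ whenever \eqref{eq:fit} fails, the failure probability is at most $\beta$.
\end{proof}

\subsection{Least squares and generators}

Theorem~\ref{thm:main} also yields a guarantee for the objective of principal component analysis,
\[
\rms(V,X)=\Big(\frac1m\sum_{i=1}^m\dist(\xx_i,V)^2\Big)^{1/2},
\]
without prior knowledge of the noise level.

\begin{corollary}[Least squares]\label{cor:ls}
Let $X=\{\xx_1,\ldots,\xx_m\}\subseteq[0,1]^n$, $\delta,\beta,\xi\in\left]0,1\right[$, and $J=1+\lceil\log_{1+\delta}(\sqrt n/\xi)\rceil$. In time $\Gamma mnJ\ln(2mJ/\beta)$, we can construct a variety $W$ of dimension at most $k$ and degree at most $\Gamma\ln^2(2mJ/\beta)$ such that, with probability at least $1-\beta$,
\[
\rms(W,X)\le(1+\delta)^4\inf_{V\in\cV_{k,d}}\rms(V,X)+4\xi.
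\]
\end{corollary}

\begin{proof}
For $j=0,\ldots,J-1$, apply Theorem~\ref{thm:main} with tolerance $\eps_j=(1+\delta)^j\xi$ and failure probability $\beta/J$. Assume that all runs succeed. Let $j_1$ be the first index for which no point is rejected. It exists because $\eps_{J-1}\ge\sqrt n$ and $\{\xx_1\}\in\cV_{k,d}$. Put $j_0=\max\{0,\,j_1-1-\lceil\log_{1+\delta}(m/\delta)\rceil\}$ and let $W$ be the union of the varieties from the runs $j_0,\ldots,j_1$. The bounds on time and degree follow.

Fix $V\in\cV_{k,d}$ with a real point. Put $a_i=\dist(\xx_i,V)$ and $b_i=\dist(\xx_i,W)/(1+\delta)^2$. For every $\theta\ge\eps_{j_0}$,
\[
|\{i\mid b_i>\theta\}|\le(1+\delta)\,|\{i\mid a_i>\theta\}|.
\]
Indeed, the left-hand side is zero if $\theta>\eps_{j_1}$, and otherwise we apply \eqref{eq:fit} for the smallest $\eps_j\ge\theta$. Multiplying by $2(\theta-\eps_{j_0})$ and integrating gives $\sum_i\max\{b_i-\eps_{j_0},0\}^2\le(1+\delta)\sum_ia_i^2$. Hence,
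\[
\rms(W,X)\le(1+\delta)^3\rms(V,X)+(1+\delta)^2\eps_{j_0}.
\]
If $j_0=0$, the last term is at most $4\xi$. Otherwise, run $j_1-1$ rejected a point, so $\max_ia_i>\eps_{j_1-1}$. Then, $\eps_{j_0}\le\delta\eps_{j_1-1}/m\le\delta\rms(V,X)$. In both cases, the claim follows.
\end{proof}

Charts describe $W$ parametrically. In Appendix~\ref{app:charts}, we convert them into equations.

\begin{corollary}[Generators]\label{cor:generators}
Let $W$ be the variety of Theorem~\ref{thm:main}. In additional time $\Gamma n^2\ln(2m/\beta)$, we can construct real polynomials $g_0,\ldots,g_n$ of degree at most $\Gamma\ln(2m/\beta)$ whose set of common roots is almost surely equal to $W$. Each $g_\ell$ is given as a product of polynomials in $k+1$ linear forms.
\end{corollary}

\subsection{Nearly optimal degree for hypersurfaces}

For $k=n-1$ with $n$ fixed, no projection needs to be inverted, and a much smaller degree follows from the polynomial partitioning technique of \citet{guth2015}. We use two known results, in which the constants depend on $n$. The \emph{cells} of a polynomial $g$ are the connected components of $\{\xx\in\R^n\mid g(\xx)\ne0\}$.
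\begin{enumerate}
\item Given $m$ points and $1<r\le m$, a nonzero polynomial of degree $O(r^{1/n})$ whose cells contain at most $m/r$ points each can be computed in expected time $O(mr+r^3)$ \citep[Theorem~1.1]{agarwal2013}.
\item For $d\le D'$, the real roots of a nonzero polynomial of degree at most $d$ meet $O(d(D')^{n-1})$ cells of a polynomial of degree at most $D'$ \citep{barone2012}.
\end{enumerate}

\begin{proposition}[Hypersurfaces]\label{prop:hyper}
Let $n$ be fixed and $k=n-1$. In expected time $(2d/\delta)^{O(n)}m\ln(2m)$, we can construct a hypersurface $W$ of degree $O(d\delta^{-2}\ln(2m))$ such that $X'=X\setminus W^\eps$ satisfies \eqref{eq:fit}.
\end{proposition}

\begin{proof}
Let $r=\lceil(c_1d/\delta)^n\rceil$ for a large constant $c_1$ and start with $X'=X$. In each round, compute a partitioning polynomial $g$ for $X'$. If $|X'|<r$, use instead a nonzero polynomial of degree $O(r^{1/n})$ that vanishes on $X'$. Add $\{g=0\}$ to $W$ and delete from $X'$ all points within distance $\eps$ of it. This condition can be decided in time $(2d/\delta)^{O(n)}$ per point \citep{basu2006}.

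Every $V\in\cV_{n-1,d}$ lies in the zero set of a nonzero real polynomial of degree at most $d$. For large $c_1$, the cells that meet $V$ thus contain at most $O(dr^{-1/n})|X'|\le\delta|X'|/4$ points of $X'$. For any other $\xx\in X'$, every segment from $\xx$ to a real point of $V$ contains a root of $g$. Hence, $\dist(\xx,\{g=0\})\le\dist(\xx,V)$. As in the proof of Theorem~\ref{thm:main}, each round deletes at least $\delta|X'|/4$ points while \eqref{eq:fit} fails, so $O(\delta^{-1}\ln(2m))$ rounds suffice.
\end{proof}

In particular, the smallest degree of a plane curve that passes within distance $\eps$ of $m$ given points can be approximated within a factor of $O(\log m)$ in polynomial time.

\section{Discussion}

Our results establish polynomial-time solvability. The exponents are large, and we make no claim about practical performance or bit complexity. The guarantee concerns the fit to the data: $W$ need not be close to an optimal variety away from the data. Two questions remain open. Can degree $O(d\log m)$ be achieved in every codimension? Can the exponent in the running time be made linear in $k$?

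\appendix

\section{Gradients of polynomials at Gaussian points}

The following is a gradient form of \citet[Lemma~9]{kane2011}. We include Kane's argument to obtain explicit constants.

\begin{lemma}[Relative anticoncentration]\label{lem:kane}
Let $Q$ be a real polynomial on $\R^n$ of degree at most $j$, let $\ba$ be a standard Gaussian vector, and let $B>0$. Then,
$\Prob[\|\nabla Q(\ba)\|>B|Q(\ba)|]\le16j^2/B$.
\end{lemma}

\begin{proof}
Let $\bb$ be an independent standard Gaussian vector. Given $\ba$, we have $|\langle\nabla Q(\ba),\bb\rangle|\ge\|\nabla Q(\ba)\|/2$ with probability at least $1/2$. Let $F(\theta)=Q(\ba\cos\theta+\bb\sin\theta)$. By rotational invariance, $(F(\theta),F'(\theta))$ has the same law as $(Q(\ba),\langle\nabla Q(\ba),\bb\rangle)$ for every $\theta$. It thus suffices to prove that, for fixed $\ba,\bb$ and uniform $\theta\in[0,2\pi]$,
\[
\Prob\big[\,|F'(\theta)|>B|F(\theta)|/2\,\big]\le8j^2/B.
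\]
This is trivial if $F=0$. Otherwise, $F(\theta)=e^{-\mathrm{i}j\theta}R(e^{\mathrm{i}\theta})$ for a nonzero polynomial $R$ with at most $2j$ roots $\lambda_1,\lambda_2,\ldots$. Away from the finitely many roots of $F$,
\[
\Big|\frac{F'(\theta)}{F(\theta)}\Big|=\Big|\frac{\mathrm d}{\mathrm d\theta}\ln|R(e^{\mathrm{i}\theta})|\Big|\le\sum_\ell\frac1{|e^{\mathrm{i}\theta}-\lambda_\ell|}.
\]
The sum exceeds $B/2$ only if $e^{\mathrm{i}\theta}$ is within distance $4j/B$ of some $\lambda_\ell$. A disk of radius $\rho$ meets the unit circle in an arc of length at most $2\pi\rho$. Hence, this happens with probability at most $2j\cdot4j/B$.
\end{proof}

\section{Covering numbers of differences of varieties}

Covering numbers of real algebraic sets are classical \citep{yomdin2004}. We need a bound that is independent of $n$, which follows from a rank argument in the spirit of \citet{alon2009}.

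\begin{lemma}[Covering number]\label{lem:cover}
Let $V\in\cV_{k,d}$, $W\in\cV_{k,d'}$, $\rho>0$, and $\lambda\ge1$. The set
\[
\{\vv-\ww\mid\vv\in V\cap\R^n,\ \ww\in W\cap\R^n,\ \|\vv-\ww\|\le\lambda\rho\}
\]
can be covered by at most $(dd')^2(35\kappa\lambda^2)^{4\kappa}$ closed balls of radius $\rho$.
\end{lemma}

\begin{proof}
It suffices to bound the number $\ell$ of points $\yy_a=\vv_a-\ww_a$ of this set with pairwise distances greater than $\rho$. Let $j=\lceil4\lambda^2\ln\ell\rceil$ and
\[
f_a(\vv,\ww)=\Big(1-\frac{\|\vv-\ww-\yy_a\|^2}{4\lambda^2\rho^2}\Big)^j,\qquad a=1,\ldots,\ell.
\]
The matrix $(f_a(\vv_b,\ww_b))_{a,b}$ has diagonal entries $1$ and off-diagonal entries in $[0,1/\ell]$. It is strictly diagonally dominant and thus invertible. Hence, the $f_a$ are linearly independent on $V\times W$. They are polynomials of degree at most $2j$, so Theorem~\ref{thm:chardin}, applied to both factors, gives
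\[
\ell\le dd'\binom{2j+k}{k}^2\le dd'(2j+1)^{2\kappa}.
\]
Since $\ln\ell\le4\kappa\ell^{1/(4\kappa)}$, we have $2j+1\le8\lambda^2\ln\ell+3\le35\kappa\lambda^2\ell^{1/(4\kappa)}$. Therefore, $\ell\le dd'(35\kappa\lambda^2)^{2\kappa}\sqrt\ell$, which is the claim.
\end{proof}

\section{Degrees and equations of charts}\label{app:charts}

We use three facts from \citet{heintz1983}. The B\'ezout inequality $\deg(V\cap V')\le\deg V\cdot\deg V'$ holds. The closure of a linear image of $V$ has degree at most $\deg V$. Finally, $V$ is the set of common roots of polynomials of degree at most $\deg V$.

\begin{lemma}[Degree of a chart]\label{lem:degree}
A chart of order $D$ is a variety of dimension at most $k$ and degree at most $2D^\kappa$.
\end{lemma}

\begin{proof}
A chart is invariant under complex conjugation, so it is defined by real polynomials. Let $Z$ be an irreducible component of $\{h=0\}$ on which $q$ does not vanish identically. The closure $W_Z$ of its image under $\pp/q$ is irreducible of some dimension $j\le k$. A generic affine subspace of codimension $j$ meets $W_Z$ in $\deg W_Z$ points, all of which lie in the image. Their preimage is cut out of $Z\setminus\{q=0\}$ by $j$ equations of degree at most $D$. By the B\'ezout inequality, it has at most $D^j\deg Z$ irreducible components, and each of them is mapped to a single point. Hence, $\deg W_Z\le D^k\deg Z$. Summing over $Z$ and using $\deg h\le2D$ completes the proof.
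\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generators}]
The variety $W$ is a union of charts of order $D=\lceil16\kappa d/\delta\rceil$. Put $d'=2D^\kappa$. For each $\ell\in\{0,\ldots,n\}$, draw a standard Gaussian matrix $\Lambda\in\R^{\kappa\times n}$. For each chart $W'$ of $W$, compute a basis of the space of real polynomials of degree at most $d'$ that vanish on $\Lambda W'$, and let $f_{W'}$ be a Gaussian linear combination of this basis. Set
\[
g_\ell(\xx)=\prod_{W'}f_{W'}(\Lambda\xx).
\]

\emph{Correctness.}
Every $g_\ell$ vanishes on $W$. Fix $\xx\in\CC^n\setminus W$ and a chart $W'$. The closed complex cone generated by $W'-\xx$ has dimension at most $\kappa$, so it almost surely meets $\ker\Lambda$ only in the origin. Then, $\Lambda\xx$ has positive distance from $\Lambda W'$ and does not lie in its closure. This closure is a variety of degree at most $d'$, so $f_{W'}(\Lambda\xx)\ne0$ almost surely. Hence, $g_\ell(\xx)\neq0$ almost surely.

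Consider the irreducible components of $\{g_0=\ldots=g_{\ell-1}=0\}$ that are not contained in $W$. By the above, $g_\ell$ almost surely vanishes identically on none of them. Each new equation therefore lowers their maximal dimension, and after $n+1$ equations none remain.

\emph{Complexity.}
Let $W'$ be the chart of $(h,q,\pp)$. For $f$ of degree at most $d'$, the expression $F=q^{d'+1}f(\Lambda\pp/q)$ is a polynomial that depends linearly on $f$ and is divisible by $q$. Thus, $f$ vanishes on $\Lambda W'$ if and only if $F$ vanishes on $\{h=0\}$. Comparing multiplicities of irreducible factors shows that this holds if and only if $h$ divides $F\,\partial_ah$ for each of the $\kappa$ partial derivatives $\partial_ah$. With the quotients as additional unknowns, this is a linear system of size $D^{O(\kappa^2)}$. Computing $\Lambda\pp$ takes time $nN^{O(1)}$. Summing over all charts and all $\ell$ gives the stated bounds.
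\end{proof}

\end{document}
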